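\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eW}{\overline{W}}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Convergence Proofs for\\ Greedy Gossip with Eavesdropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents short, self-contained proofs of the theorems of \"Ustebay, Oreshkin, Coates and Rabbat on \emph{greedy gossip with eavesdropping} (GGE) over a finite, connected, undirected network. In GGE an activated node averages its value with that of the neighbor with which it disagrees most. We derive convergence to the average from one use of the triangle inequality, applied to a potential known from deterministic gossiping. The argument involves no subgradients, matrices or expectations. It works for every schedule that activates each node infinitely often, and so contains the original almost sure convergence theorem. For uniform random activation, we obtain the worst-case rate and the comparisons with randomized gossip from a single scalar recursion; this part shortens the known argument and keeps its mechanism. The convergence proof also covers the initialization phase, multi-hop GGE, and lost broadcasts, provided that gossiping pairs exchange their true values and each node hears each neighbor infinitely often.
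\end{abstract}

\section{Introduction and Background}

In the \emph{average consensus} problem, each of $n$ nodes holds a real number, and all nodes must learn the mean of these numbers by local communication. Gossip algorithms do this by repeatedly letting two neighbors replace their values by their midpoint. In randomized gossip \cite{boyd06} the activated node picks its partner at random. In \emph{greedy gossip with eavesdropping} (GGE), due to \"Ustebay, Oreshkin, Coates and Rabbat \cite{gge}, it picks the neighbor whose value is farthest from its own.

The analysis in \cite{gge} has two principal results, both for connected networks with uniform random activation. The first is that GGE converges almost surely to the average (Theorem~1 there). The second, its main result on rates, bounds the mean squared error and the averaging time in terms of a graph constant $A(G)$ (Theorem~3 there). Two further theorems compare GGE with randomized gossip. Since the partner depends on the current values, the iteration is nonlinear, and \cite{gge} approaches it as an incremental subgradient method.

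In this paper we prove all four theorems from the definitions, keeping their numbering. For convergence, the simplification comes from postponing the greedy rule. \emph{Every} sequence of pairwise averages travels a finite total distance, by the triangle inequality, and so has a limit. The greedy rule is then needed only to see that the limit is constant. This removes the expansion of the squared error, the averaging over the activated node, and the passage from expectations to almost sure convergence. It also gives a stronger theorem, valid for any schedule that activates each node infinitely often.

For the rate our claim is more modest. We remove the subgradients and the product of random error ratios used in \cite{gge}, which leaves a proof of a few lines. Those lines are still a one-step estimate followed by Markov's inequality, and we claim no new idea in them. We also restore a rounding that the averaging time bound needs (Remark~\ref{rem:round}).

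\subsection{Background and Related Work}

Boyd et al.~\cite{boyd06} bounded the averaging time of randomized gossip by combining a contraction of the mean squared error with Markov's inequality. The rate proofs in \cite{gge} and below follow this pattern. The convergence proof in \cite{gge} shows that the squared steps are summable, but its last inference is incomplete (Remark~\ref{rem:gap}).

Several later papers treat GGE within larger families of algorithms. Shin, He and Tsourdos \cite{shin19} allow the greedy choice to be made among a random sample of neighbors. They expand the squared error, average over the random choices, and telescope to show that the expected squared step tends to zero. This is the shortest subsequent convergence argument for GGE that we know of, and the recursion \eqref{eqn:drift} below appears in essence both there and in \cite{gge}. Verma et al.~\cite{verma22} prove a contraction property for state-dependent doubly stochastic matrices and deduce almost sure convergence of distributed subgradient methods. Costantini et al.~\cite{costantini22} obtain linear rates for greedy neighbor selection in strongly convex optimization, using duality and specially constructed norms. For GGE, all of these arguments rest on an expected decrease under random activation.

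The potential that we use for convergence is the sum of all pairwise distances, a multiple of Gini's mean difference. Its decrease under a gossip step is not new: Liu, Mou, Morse, Anderson and Yu use it to analyze deterministic request-based protocols \cite{liu16}; see also \cite{liu11}. That arbitrary sequences of pairwise averages converge is also known, for example from the stabilization theorem of Lorenz \cite{lorenz05}. Our contribution is to observe that this potential settles the convergence of GGE directly. No result of these papers is assumed below.

\subsection{Paper Organization}

Section~\ref{sec:alg} defines the algorithm. Section~\ref{sec:analysis} proves convergence and then the rate bounds; the two parts are independent. Section~\ref{sec:variants} applies the convergence proof to the variants of GGE described in \cite{gge}, and Section~\ref{sec:concl} concludes.

\section{Greedy Gossip with Eavesdropping (GGE)}
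\label{sec:alg}

Throughout, $G$ is a connected undirected graph on the nodes $1,\dots,n$, with $n\ge2$, and $\N_s$ is the set of neighbors of $s$. For $x\in\mathbb{R}^n$, let $\bar x$ be the constant vector with the same sum as $x$, and put
\[
\Delta_s(x)=\max_{t\in\N_s}|x_s-x_t|.
\]
Each $\Delta_s$ is continuous. Because $G$ is connected, $\Delta_s(x)=0$ for all $s$ only if $x$ is constant.

The algorithm starts from a given vector $x(0)$. At iteration $k\ge1$ a node $s_k$ is activated and chooses a partner $t_k\in\N_{s_k}$. The vector $x(k)$ is obtained from $x(k-1)$ by replacing the entries at $s_k$ and $t_k$ by their midpoint. This preserves the sum, so all iterates have the same $\bar x$. Write $\delta_k=|x_{s_k}(k-1)-x_{t_k}(k-1)|$. The greedy rule is to choose $t_k$ so that
\begin{equation}
\delta_k=\Delta_{s_k}(x(k-1)), \label{eqn:greedy}
\end{equation}
with ties broken in any way. Nodes obtain the values needed for this choice by overhearing their neighbors' broadcasts.

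By \emph{random activation} we mean the model of \cite{gge}: each $s_k$ is uniform on $\{1,\dots,n\}$ and independent of all earlier iterations.

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Convergence of GGE}

\begin{thm}\label{thm:conv}
If every node is activated infinitely often, then the GGE iterates satisfy $x(k)\to\bar x$. In particular, $x(k)\to\bar x$ almost surely under random activation.
\end{thm}

\begin{IEEEproof}
Let $\Phi(x)=\sum_{i<j}|x_i-x_j|$. When $x_s$ and $x_t$ are replaced by their midpoint $c$, the term $|x_s-x_t|$ disappears. The remaining terms do not increase in total, because for each $i\notin\{s,t\}$,
\[
2|x_i-c|\le|x_i-x_s|+|x_i-x_t|.
\]
Thus iteration $k$ lowers $\Phi$ by at least $\delta_k$, and so
\begin{equation}
\sum_{k\ge1}\delta_k\le\Phi(x(0)). \label{eqn:length}
\end{equation}
No entry moves by more than $\delta_k$ at iteration $k$, so $x(k)$ has a limit $z$. Fix a node $s$ and let $k\to\infty$ in \eqref{eqn:greedy} through the iterations with $s_k=s$. This gives $0=\Delta_s(z)$. Hence $z$ is constant, and $z=\bar x$ since the sum is preserved.

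Under random activation, a given node is idle for $\ell$ given iterations with probability $(1-1/n)^\ell\to0$. So almost surely every node is activated infinitely often.
\end{IEEEproof}

\begin{remark}\label{rem:gap}
The proof in \cite{gge} shows that the steps tend to zero, and concludes by noting that a zero subgradient characterizes a minimizer. However, each step comes from a subgradient of the activated node's term only, not of the whole objective. Vanishing steps alone do not imply consensus: on the path $1,2,3$ with $x(0)=(0,0,1)$ and $s_k=1$ for all $k$, every step is zero. One must combine information from different nodes at different times. The existence of the limit $z$ does this.
\end{remark}

\subsection{Convergence Rate: GGE vs.\ Randomized Gossip}

For the rest of this section assume random activation, and set
\[
M(x)=\|x-\bar x\|^2,\qquad F(x)=\frac1{2n}\sum_{s=1}^n\Delta_s(x)^2,\qquad m_k=\E[M(x(k))].
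\]
Since $a^2+b^2-2\left(\frac{a+b}{2}\right)^2=\frac12(a-b)^2$, iteration $k$ lowers $M$ by exactly $\frac12\delta_k^2$. By \eqref{eqn:greedy}, and because $s_k$ is uniform and independent of $x(k-1)$,
\begin{equation}
m_k=m_{k-1}-\E[F(x(k-1))]. \label{eqn:drift}
\end{equation}
All the rate bounds come from this recursion.

In randomized gossip the partner is uniform in $\N_{s_k}$, and the counterpart of $F$ is
\[
Q(x)=\frac1{2n}\sum_{s=1}^n\frac1{|\N_s|}\sum_{t\in\N_s}(x_s-x_t)^2.
\]
The maximum of nonnegative numbers lies between their mean and their sum. Hence, with $d_{\max}$ the largest degree,
\begin{equation}
Q\le F\le d_{\max}Q. \label{eqn:sandwich}
\end{equation}
The expected update matrix $\eW$ of randomized gossip is an average of the orthogonal projections $I-\frac12(e_s-e_t)(e_s-e_t)^T$, where $e_1,\dots,e_n$ is the standard basis. It is therefore symmetric, has its spectrum in $[0,1]$, fixes constant vectors, and satisfies $x^T(I-\eW)x=Q(x)$. By the Rayleigh principle, its second largest eigenvalue $\lambda_2$ obeys
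\begin{equation}
1-\lambda_2=\min_{x\ne\bar x}\frac{Q(x)}{M(x)}. \label{eqn:rayleigh}
\end{equation}

\begin{thm}\label{thm:compare}
Under random activation,
\[
\E\left[\|x(k)-\bar x\|^2\right]\le\|x(0)-\bar x\|^2\prod_{i=1}^k(\lambda_2-\xi_i),
\]
where $\xi_i=\E[(F-Q)(x(i-1))]/m_{i-1}\ge0$ if $m_{i-1}>0$, and $\xi_i=0$ otherwise.
\end{thm}

\begin{IEEEproof}
We have $\xi_i\ge0$ by \eqref{eqn:sandwich}. If $m_{i-1}>0$, write $F=Q+(F-Q)$ in \eqref{eqn:drift} and use \eqref{eqn:rayleigh} to get $0\le m_i\le(\lambda_2-\xi_i)m_{i-1}$. If $m_{i-1}=0$, then $m_i=0$ and the same inequality holds. In both cases $\lambda_2-\xi_i\ge0$, so the inequality can be iterated.
\end{IEEEproof}

\subsection{GGE Convergence Rate: Worst Case Bounds}

Define the graph constant
\begin{equation}
A(G)=1-\min_{x\ne\bar x}\frac{F(x)}{M(x)}. \label{eqn:A}
\end{equation}
This is the constant of \cite{gge}.\footnote{There it is written as the maximum over $x\neq\bar x$ of $\frac1n\sum_s\bigl(1-\|g_s(x)\|^2/(4M(x))\bigr)$, where $g_s(x)=(x_s-x_t)(e_s-e_t)$ for a greedy partner $t$ of $s$. The two expressions agree because $\|g_s(x)\|^2=2\Delta_s(x)^2$.} The ratio is unchanged by scaling $x$ or adding a constant, so the minimum may be taken over the compact set $\{\bar x=0,\ \|x\|=1\}$. On this set $F$ is continuous and positive, so the minimum is attained and $A(G)<1$. Also $A(G)\ge0$, since $M(x)-F(x)=m_1\ge0$ when $x(0)=x$.

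For $0<\epsilon<1$, the $\epsilon$-averaging time is
\[
T_{ave}(\epsilon)=\sup_{x(0)\ne\bar x}\ \inf\Bigl\{k\in\mathbb{Z}_{\ge0}:\ \Pr\bigl(\|x(k)-\bar x\|\ge\epsilon\|x(0)-\bar x\|\bigr)\le\epsilon\Bigr\}.
\]

\begin{thm}\label{thm:rate}
Under random activation, for every $x(0)$, $k\ge1$ and $0<\epsilon<1$,
\[
\E\left[\|x(k)-\bar x\|^2\right]\le A(G)^k\|x(0)-\bar x\|^2
\qquad\text{and}\qquad
T_{ave}(\epsilon)\le\left\lceil\frac{3\log\epsilon^{-1}}{\log A(G)^{-1}}\right\rceil,
\]
where the last expression is read as $1$ if $A(G)=0$.
\end{thm}

\begin{remark}\label{rem:round}
The statement in \cite{gge} omits the ceiling. Its proof shows that every integer $k$ at least as large as the quotient suffices, which is the bound above. The ceiling cannot be dropped in general: $T_{ave}(\epsilon)\ge1$ for all $\epsilon<1$, while the quotient tends to $0$ as $\epsilon\to1$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
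By \eqref{eqn:A}, $F\ge(1-A(G))M$. So \eqref{eqn:drift} gives $m_k\le A(G)\,m_{k-1}$, and hence $m_k\le A(G)^km_0$. If $m_0>0$, Markov's inequality yields
\[
\Pr\bigl(M(x(k))\ge\epsilon^2m_0\bigr)\le\epsilon^{-2}A(G)^k,
\]
which is at most $\epsilon$ as soon as $A(G)^k\le\epsilon^3$.
\end{IEEEproof}

Formulas \eqref{eqn:rayleigh} and \eqref{eqn:A} have the same form, so the two rates can be compared at once.

\begin{thm}\label{thm:lower}
We have
\[
1-d_{\max}(1-\lambda_2)\le A(G)\le\lambda_2.
\]
Moreover, under random activation some $x(0)\neq\bar x$ satisfies $\E[\|x(1)-\bar x\|^2]=A(G)\|x(0)-\bar x\|^2$.
\end{thm}

\begin{IEEEproof}
Divide \eqref{eqn:sandwich} by $M$ and minimize over $x\ne\bar x$. For the last claim, apply \eqref{eqn:drift} with $k=1$ and with $x(0)$ a minimizer in \eqref{eqn:A}.
\end{IEEEproof}

\begin{remark}
By \eqref{eqn:A}, the quantity $2n(1-A(G))$ equals $\min_{x\ne\bar x}\sum_s\Delta_s(x)^2/M(x)$. This is the Poincar\'e-type constant $\lambda_\infty$ of Bobkov, Houdr\'e and Tetali \cite{bht00}, for the uniform measure. Theorem~\ref{thm:lower} is thus a form of the familiar comparison between $\lambda_\infty$ and a spectral gap.
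\end{remark}

\section{Initialization, Multi-hop GGE and Stale Information}
\label{sec:variants}

Three variants of the algorithm are studied by simulation in \cite{gge}. In each of them the chosen pair averages its true current values, and only the choice of partner changes.
\begin{itemize}
\item \emph{Initialization.} A node that has not yet heard from all its neighbors gossips with one whose value it does not know. Afterwards it follows the greedy rule.
\item \emph{Multi-hop GGE.} The greedy partner may be replaced by a more distant node whose value differs even more from that of $s_k$.
\item \emph{Stale information.} Broadcasts may be missed, and $s_k$ makes its greedy choice using the last value that it heard from each neighbor.
\end{itemize}

\begin{thm}\label{thm:variants}
Suppose that every node is activated infinitely often. In the case of stale information, suppose also that every node hears the current value of each of its neighbors infinitely often. Then $x(k)\to\bar x$ in each of the three variants.
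\end{thm}

\begin{IEEEproof}
The bound \eqref{eqn:length} and the existence of $z=\lim_k x(k)$ did not depend on how the pairs were chosen. To conclude that $\Delta_s(z)=0$ for all $s$, as in Theorem~\ref{thm:conv}, it is enough to have
\[
\Delta_{s_k}(x(k-1))\le\delta_k+\eta_k\quad\text{for some sequence }\eta_k\to0.
\]
With initialization, node $s$ makes at most $|\N_s|$ non-greedy choices, so we may take $\eta_k=0$ for large $k$. For multi-hop GGE we may take $\eta_k=0$ for all $k$. With stale information, the copy of node $t$'s value held by a neighbor just before iteration $k$ is $x_t(\tau)$, for a time $\tau$ that tends to infinity with $k$. Both this copy and $x_t(k-1)$ tend to $z_t$, so the largest error $r_k$ among all copies tends to zero. Each perceived difference is within $r_k$ of the true one, so we may take $\eta_k=2r_k$.
\end{IEEEproof}

In the loss model of \cite{gge}, activation is random and each eavesdropper misses each broadcast independently with probability $p$. Every node broadcasts whenever it is activated, so the hypotheses of Theorem~\ref{thm:variants} hold almost surely for every $p<1$.

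\section{Conclusion}
\label{sec:concl}

On a connected graph in which every node is activated infinitely often, GGE converges for two reasons: pairwise averaging has finite total length, and the greedy rule forces the limit to be constant. Randomness is needed here only for the rate bounds, which follow from the recursion \eqref{eqn:drift} and the comparison \eqref{eqn:sandwich}. We have not obtained a rate under stale information, and it would be useful to know how that rate depends on the loss probability.

\end{document}
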